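# The Price of Monotonicity in Stochastic Bandits under Observation-Free Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit algorithms whose only record of the past is the pull count and empirical mean of each arm. Xu, Kumar and Abernethy proved that such an algorithm is vulnerable to reward corruption if it is monotone in both the means and the counts. We show that, for two arms, monotonicity in the means alone is incompatible with being both efficient and robust. Every such algorithm with the usual $O(\log T/\Delta)$ regret suffers linear regret, at infinitely many horizons, from $o(T)$ corruptions by an attacker who observes nothing. Avoiding this has an exponential price: under an unknown corruption level $C$, the best guarantee for a monotone algorithm is $e^{\Theta(1/\Delta)}(\log T+C)$. We prove the upper and lower bounds for both terms. Without monotonicity the price disappears: for $K$ arms, counts and means suffice for regret $O(\sum_i\log T\log\log T/\Delta_i+KC)$.

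## 1 Introduction

In a stochastic bandit problem, a learner repeatedly pulls one of several arms and sees only the reward of that arm. Click fraud and fake reviews have motivated a model in which an adversary may alter some rewards before the learner draws its arm [Lykouris et al., 2018].

Research on corruption has followed two directions. One designs attacks, usually for an adversary who sees the chosen arm [Jun et al., 2018, Liu and Shroff, 2019]. The other designs robust algorithms [Gupta et al., 2019, Zimmert and Seldin, 2021, Jin and Zhou, 2026], and has reached the optimal order $\sum_i\log T/\Delta_i+C$. These algorithms keep epoch estimates, importance weights or evidence scores, all of which depend on the order of the observations. UCB and Thompson sampling keep only counts and means.

Xu et al. [2021] proposed this difference as the reason for the fragility of the classical algorithms. Their theorem has three hypotheses:

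1. Decisions depend only on the counts and empirical means.
2. Raising an arm's empirical mean does not lower its probability of being pulled.
3. Raising the count of an empirically suboptimal arm does not raise that probability.

Conditions 1 and 2 describe the classical approach. They hold for index rules that add any count-dependent bonus to the mean, and for Gaussian Thompson sampling with any independent priors. Condition 3 only restricts the exploration schedule. Their theorem therefore leaves open whether a better bonus, prior or schedule could make these algorithms robust.

We show that no such repair can retain the usual regret bound. The table gives the resulting picture for two arms with gap at least $\Delta$.

| Conditions | Regret under unknown corruption | Source |
|---|---|---|
| none | $\Theta(\log T/\Delta+C)$ | known |
| 1 | $O(\log T\log\log T/\Delta+C)$ | Theorem 5 |
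| 1, 2 | $e^{\Theta(1/\Delta)}(\log T+C)$ | Theorems 1, 2, 4 |
| 1, 2, 3 | $\Omega(T)$ with $C=o(T)$ | Xu et al. [2021] |

The closest work is Xu et al. [2021], from which we take the idea of comparing an attacked run with an honest run on deterministic rewards. Their attack inflates the count of the best arm and then invokes condition 3. We replace that step by a packing argument over many coupled runs. Theorem 5 also shows that the broader statement in their abstract, which assumes only condition 1, does not hold. Known impossibility results for adversaries who see the action [Liu and Shroff, 2019] apply to all algorithms, so they cannot separate these classes.

Our algorithms borrow several ideas. Sampling with probability exponential in a deficit resembles Maillard sampling [Bian and Jun, 2022]. The reciprocal of a sampling probability serves as a potential in Denisov and Walton [2020], and Jin and Zhou [2026] use a related potential. Rare random pulls of rejected arms come from Lykouris et al. [2018] and Gupta et al. [2019]. The test inside Algorithm 3 is a form of CUSUM [Page, 1954].

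## 2 Preliminaries

There are $K$ arms and $T\ge\max(K,16)$ rounds. Arm $i$ has rewards in $[0,1]$ with mean $\mu_i$ and gap $\Delta_i=\mu^*-\mu_i$, where $\mu^*=\max_i\mu_i$. Round $t$ proceeds as follows.

1. The learner fixes a distribution $\pi^t$ over the arms.
2. A reward vector $r^t$ is drawn independently of the past.
3. The adversary, knowing the past, $\pi^t$ and $r^t$, replaces $r^t$ by $\hat r^t\in[0,1]^K$.
4. The learner draws $I^t\sim\pi^t$ with fresh randomness and sees $\hat r^t_{I^t}$.

The regret is $R(T)=\sum_t\Delta_{I^t}$. Put $c_t=\|\hat r^t-r^t\|_\infty$. The adversary has *corruption level* $C$ if $\sum_tc_t\le C$ almost surely, which holds in particular if it alters at most $C$ rounds. The learner does not know $C$. An attack is *observation-free* if the altered rounds and their rewards are fixed in advance.

Let $n_i$ be the count of arm $i$ and $\bar\mu_i$ the mean of its observed rewards, with $\bar\mu_i=0$ if $n_i=0$.

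**Definition 1 (Monotone algorithms).** An algorithm is *count-and-mean* if $\pi^t$ is a function of $(n_i,\bar\mu_i)_{i\le K}$. This function may depend on $T$. The algorithm is *monotone* if, in addition, each $\pi^t(i)$ is nondecreasing in $\bar\mu_i$.

The counts determine $t$, so dependence on time is allowed.

**Definition 2 (Vulnerability).** An algorithm is *vulnerable* if, on some fixed instance and along an infinite set of horizons, observation-free attacks on $o(T)$ rounds cause $\mathbb E R(T)=\Omega(T)$.

## 3 A Trapping Attack

The true instance has two arms that pay $y+\Delta$ and $y$ deterministically. The attacker first imitates an instance in which arm 1 is worse, then promotes arm 2, and then stops.

> **Algorithm 1: Trapping attack**
>
> **Parameters:** rewards $x<y'$, a time $t$, and an optional fixed prefix of reward vectors.
>
> 1. Play the prefix. Then set the rewards to $(x,y')$ through round $t$.
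> 2. In rounds $t+1,\dots,4t$, set the rewards to $(x,1)$.
> 3. Leave all later rounds unchanged.

We choose the parameters so that another run, in which arm 1 really is worse, has almost stopped pulling arm 1 at a slightly larger count. In that run arm 1 has a higher empirical mean and arm 2 has a lower one. Monotonicity then prevents the attacked run from overtaking it. The few pulls that remain cannot repair the empirical mean of arm 1.

## 4 Vulnerability of Monotone Bandit Algorithms

In this section $K=2$. Theorems 1 and 2 assume that $\Delta$ is below a sufficiently small absolute constant and that $\ln T\ge\Delta^{-5}$. The algorithm may know both $\Delta$ and $T$.

**Theorem 1.** *Suppose a monotone algorithm has uncorrupted expected regret at most $e^{1/(400\Delta)}\ln T$ on every instance with gap at least $\Delta$. Then there are an instance with gap $\Delta$, an integer $C\ge\sqrt T$, and an observation-free attack on the first $C$ rounds such that*
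$$\mathbb E R(T)\ge T^{\Delta^4}C.$$
*If the hypothesis holds for all large $T$, the algorithm is vulnerable.*

Any guarantee $\mathrm{poly}(1/\Delta)\log T$ meets the hypothesis at a small constant $\Delta$. A guarantee $\mathrm{poly}(1/\Delta,\log T)$ meets it at $\Delta=\Theta(1/\log\log T)$, where $T^{\Delta^4}$ still exceeds every power of $\log T$.

For intuition, consider the counts at which honest runs leave their worse arm. For each value of the better mean, robustness forces these counts to occupy a constant length on the logarithmic scale. Well-separated values of the better mean need separate regions, since otherwise one run traps another. There are $\Omega(1/\Delta)$ such values, so the counts must span a ratio $e^{\Omega(1/\Delta)}$.

The coefficient of $C$ is exponential as well, even if polynomial regret is tolerated without corruption.

**Theorem 2.** *Suppose a monotone algorithm satisfies $\mathbb E R(T)\le T^{1/8}+aC$ for every instance with gap at least $\Delta$, every $C\ge0$, and every observation-free attack on the first $C$ rounds. Then $a>e^{1/(400\Delta)}$.*

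Thus a guarantee $b\ln T+aC$, with $a$ and $b$ independent of $T$, requires both $a$ and $b$ to exceed $e^{1/(400\Delta)}$. Gap-free guarantees have a polynomial price.

**Theorem 3.** *Let $a,b\ge1$ be integers. Suppose a monotone algorithm satisfies $\mathbb E R(T)\le b+aC$ for all instances, all $C$, and all observation-free attacks of corruption level $C$. Then $a^5b>10^{-12}T$.*

In particular, no monotone algorithm has regret $\tilde O(\sqrt T+C)$.

## 5 Robust Algorithms from Counts and Means

Both results in this section hold against the adaptive adversary of Section 2.

### 5.1 A Monotone Algorithm

Given $\Delta\in(0,1]$, let $M=\lceil e^{8/\Delta}\rceil$ and $\delta=1/\ln M$. Divide the positive integers into *blocks* $[M^j,M^{j+1})$. Let $h(n)$ be the fractional part of $\log_Mn$, which sweeps from 0 to 1 in each block. An arm is *behind* if its count lies in an earlier block than the other arm's count.

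> **Algorithm 2: Sweeping threshold**
>
> Pull each arm once. Afterwards, apply the first rule that fits.
>
> 1. If the counts are equal, pull the arm with the larger mean (arm 1 in a tie).
> 2. If the counts lie in the same block, pull the arm with the larger count.
> 3. Let $i$ be the arm that is behind and $k$ the other arm. Pull $i$ with probability $p$ and otherwise pull $k$, where
> $$p=\begin{cases}\exp\big(-\delta n_i(h(n_i)-\bar\mu_i)\big)&\text{if }\bar\mu_i<h(n_i)\le\bar\mu_k,\\1&\text{otherwise.}\end{cases}$$

The probability $p$ is nondecreasing in $\bar\mu_i$ and nonincreasing in $\bar\mu_k$, so the algorithm is monotone. It does not use $T$.

**Theorem 4.** *On every two-armed instance with gap at least $\Delta$, Algorithm 2 satisfies $\mathbb E R(T)\le e^{O(1/\Delta)}(\ln T+C)$.*

### 5.2 An Algorithm Agnostic to the Gaps

We now drop monotonicity and allow any $K$. Set
$$L=8+\lceil\ln T\rceil,\quad W=25\lceil\ln L\rceil,\quad B=128LW,\quad b_j=B4^j,\quad\delta_j=2^{-j}.$$
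From the current counts and means, compute
$$s=\max(1,n_1,\dots,n_K),\quad\lambda=\max_i\bar\mu_i,\quad d_i=\lambda-\bar\mu_i,\quad Y_i=n_i(1+\bar\mu_i).$$
The *leader* is the first arm attaining $\lambda$. *Gate* $j\ge0$ has position and speed
$$G_j(s)=b_j\Big(1+\frac1L\sum_{1\le k<s}\frac1k\Big)\in[b_j,2b_j],\qquad v_j=\frac{b_j}{Ls}.$$
The *level* of arm $i$ is the least $j$ with $Y_i\le G_j(s)$. An arm of level $j\ge1$ is *parked* at gate $j$ if it is not the leader and
$$G_j(s)-Y_i\le w_i:=W2^j+d_ib_jv_j/64.$$

> **Algorithm 3: Moving gates**
>
> 1. *Forced round.* If some unparked arm has $n_i<s$, pull the first such arm.
> 2. *Random round.* Otherwise give the leader weight 1. Give each arm with $n_i<s$ and level $j$ the weight $q_i=v_j/\theta_i$, where $\theta_i=1+\lambda-d_i/2-\delta_j$. Give the other arms weight 0. Sample in proportion to the weights.

A parked arm gains on its gate, in expectation, exactly when its new rewards have mean above $\theta_i-1$. Its distance from the gate therefore tests recent rewards, however corrupted the older ones were. The second term of $w_i$ makes a false pass expensive for the adversary.

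**Theorem 5.** *Algorithm 3 is a count-and-mean algorithm, and on every instance*
$$\mathbb E R(T)=O\Big(\sum_{i:\Delta_i>0}\frac{\log T\log\log T}{\Delta_i}+KC\Big).$$

## 6 Conclusion

A two-armed algorithm built on counts and means cannot be monotone, efficient and robust at once. Our lower bounds concern two arms, as does the construction of Xu et al., and the attack parameters depend on the algorithm. We do not know whether the factors $\log\log T$ and $K$ can be removed from the logarithmic bound of Theorem 5.

## A Appendix

### A.1 Proof for Theorem 1

Couple all runs through common independent uniform variables $U_t$, pulling arm 1 exactly when $U_t\le\pi^t(1)$.

**Lemma 6.** *Suppose that at some time run $Q$ has pulled arm 1 no more often than run $P$. This remains true as long as every round that starts with equal counts has $\bar\mu_1^Q\le\bar\mu_1^P$ and $\bar\mu_2^Q\ge\bar\mu_2^P$.*

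*Proof.* Overtaking can occur only from equal counts. There, monotonicity for both arms gives $\pi^Q(1)\le\pi^P(1)$. ∎

Let $g=\lfloor1/(16\Delta)\rfloor$. For $k,l\in\{1,\dots,g\}$ put
$$y_k=\tfrac14+4k\Delta,\qquad x_{k,l}=y_k-\Delta-l\Delta/g.$$
All these numbers lie in $[1/4,1/2]$.

Let $t_0=\lceil\sqrt T\rceil$, and fix a prefix of at most $t_0$ reward vectors. *Probe* $P=(k,l)$ is the run on this prefix followed by the constant rewards $(x_P,y_k)$, where $x_P=x_{k,l}$. Let $n_P(t)$ count its pulls of arm 1 after the prefix and through round $t$.

All probes agree during the prefix, so the means in Lemma 6 can be compared through the rewards after the prefix. In particular,
$$n_{(k,l')}(t)\le n_{(k,l)}(t)\quad\text{if }l'>l.\tag{1}$$

**Lemma 7.** *Let $n\ge1$ satisfy $e^{g/20}n\le t_0$. Suppose the event*
$$\mathcal E=\{n\le n_P(t_0)\le n_P(T)\le e^{g/20}n\text{ for every }P\}$$
*has probability at least $3/4$. For $t_0\le t\le T$ define the nondecreasing function*
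$$\Gamma(t)=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_P\ln\frac{n_P(t)}n\Big]\in[0,g^3/20].$$

*(i) If $t\ge t_0$, $4t\le t'\le T$ and $\Gamma(t')-\Gamma(t)\le1/(64g)$, then an attack on the first $4t$ rounds of some instance $(y_k+\Delta,y_k)$ gives $\mathbb E R(T)\ge\Delta^4t'$.*

*(ii) For some $C\ge\sqrt T$, such an attack on the first $C$ rounds gives $\mathbb E R(T)\ge T^{\Delta^4}C$.*

*Proof.* (i) By Markov's inequality, with probability at least $1/2$ the event $\mathcal E$ holds and
$$\ln n_P(t')-\ln n_P(t)\le\frac1{16g}\quad\text{for every }P.\tag{2}$$
Fix such an outcome and write $u_P=\ln n_P(4t)$. Say that $P=(k,l)$ *traps* $Q=(k',l')$ in either of two cases:

- $k'<k$ and $0\le u_P-u_Q\le1/2$;
- $k'=k$, $l'>l$ and $0\le u_P-u_Q\le1/(8g)$.

*A trap exists.* Suppose not. Cover the values $u_P$ by at most $g/10+1$ intervals of length $1/2$. List the probes in one interval by increasing $u$, breaking ties by increasing $k$.

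The index $k$ never increases along the list, so it changes at most $g-1$ times. By (1), neighbours with equal $k$ differ in $u$ by more than $1/(8g)$, so there are fewer than $4g$ such pairs. Each interval therefore holds at most $5g$ probes. This gives $g^2\le5g(g/10+1)$, which is false for $g>10$.

*A trap gives an attack.* Let $P=(k,l)$ trap $Q$, and put $m=y_k+\Delta$. We have $2\Delta<m-x_P\le3\Delta$. The ratio $(m-x_Q)/(m-x_P)$ is at least 2 in the first case, and at least $1+1/(3g)\ge e^{1/(4g)}$ in the second. By (2), $\ln(n_P(t')/n_Q(t))\le u_P-u_Q+1/(8g)$. So in both cases
$$(m-x_P)\,n_P(t')\le(m-x_Q)\,n_Q(t).\tag{3}$$

Let $A$ be the run on the instance $(m,y_k)$ under Algorithm 1, with the rewards of $Q$ through round $t$. During rounds $t+1,\dots,4t$, arm 1 pays the same in $A$ as in $Q$, and arm 2 pays more. Lemma 6 gives
$$n_A(4t)\le n_Q(4t)\le n_P(4t)\le t.$$
Hence at least $2t$ pulls of arm 2 in $A$ have paid 1. Its average after the prefix is at least $1/2$ at time $4t$, and it stays at least $y_k$ from then on.

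Now consider a round in $(4t,t']$ at whose start $A$ and $P$ have both pulled arm 1 exactly $\nu$ times after the prefix. Since $\nu\le n_P(t')$, inequality (3) bounds the total reward of these pulls in $A$ by
$$m\nu-(m-x_Q)n_Q(t)\le x_P\nu.$$
Lemma 6 therefore gives $n_A(t')\le n_P(t')\le t$. Including the prefix, $A$ pulls its optimal arm at most $2t\le t'/2$ times in the first $t'$ rounds.

The attack depends only on $(Q,k)$, for which there are $g^3$ choices. Some fixed choice thus succeeds with probability at least $1/(2g^3)$. Its expected regret is at least $\Delta t'/(4g^3)\ge\Delta^4t'$.

(ii) Let $F=\lceil T^{2\Delta^4}\rceil$. Since $T^{\Delta^4}\ge e^{1/\Delta}\ge4\Delta^{-4}$, we have $4\le F\le T^{3\Delta^4}$ and $t_0F^{4g^4}\le T$. On one of the $4g^4$ intervals $[t_0F^r,t_0F^{r+1}]$, the function $\Gamma$ grows by at most $1/(80g)$. Apply (i) to that interval, with $C=4t$. The regret is at least $\Delta^4FC/4\ge T^{\Delta^4}C$. ∎

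*Proof of Theorem 1.* Use the empty prefix and $n=\lceil(\ln T)/8\rceil$. Let $b=e^{1/(400\Delta)}\ln T$. Our assumptions on $\Delta$ and $T$ give
$$b\le T^{1/8},\qquad 8g^2b/\Delta\le e^{g/20}n\le t_0.$$
Each probe is an uncorrupted instance with gap at least $\Delta$. By Markov's inequality, $\Pr(n_P(T)>e^{g/20}n)\le1/(8g^2)$.

For the lower bound on $n_P(t_0)$ we change measure, following Lai and Robbins [1985]. Let arm 1 instead pay $x_P$ or 1 with equal probability. It is then optimal by at least $1/8$. With probability $2^{-(n-1)}\ge T^{-1/8}$ its first $n-1$ samples all equal $x_P$, and the run agrees with $P$ until the $n$th pull of arm 1. Therefore
$$b\ge T^{-1/8}\Pr(n_P(t_0)<n)\,\frac{t_0-n}8.$$
It follows that $\Pr(n_P(t_0)<n)\le16T^{-1/4}\le1/(8g^2)$. A union bound gives $\Pr(\mathcal E)\ge3/4$, and Lemma 7(ii) proves the first claim.

For vulnerability, write $\Gamma_T$ for $\Gamma$ at horizon $T$. By diagonalization, pass to a sequence of horizons along which $\Gamma_T(\lfloor T/r\rfloor)$ has a limit $\gamma_r$ for every integer $r\ge1$. These limits are nonnegative and nonincreasing in $r$. Choose $r_0$ with $\gamma_{r_0}-\inf_r\gamma_r<1/(128g)$.

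If $r(T)\to\infty$ slowly enough, Lemma 7(i) applies to $t=\lfloor T/r(T)\rfloor$ and $t'=\lfloor T/r_0\rfloor$ for all large horizons in the sequence. It gives regret $\Omega(T)$ from $o(T)$ altered rounds. One of the $g$ possible instances occurs infinitely often. ∎

### A.2 Proof for Theorem 2

Suppose the guarantee holds with $a=e^{1/(400\Delta)}$. Let $n=\lceil T^{1/4}\rceil$, and use a prefix of $4n$ rounds with rewards $(1,0)$. Both $6n$ and $e^{g/20}n$ are at most $t_0$.

With probability at least $1-8T^{1/8}/n\ge7/8$, the uncorrupted run on the constant rewards $(5/8,1/2)$ pulls arm 2 at most $n$ times. On this event, suppose a probe has the same counts as that run during the first $6n$ rounds. Either the probe is still in the prefix, or its arm 1 has at least $3n$ rewards equal to 1 and at most $2n$ others, each at least $1/4$. In both cases it has $\bar\mu_1\ge5/8$ (if arm 1 has been pulled) and $\bar\mu_2\le1/2$.

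By Lemma 6, every probe then pulls arm 2 at most $n$ times in those rounds. Hence $n_P(t_0)\ge n$ for every $P$.

Each probe is also an instance with gap at least $\Delta$, attacked for $4n$ rounds. So $\mathbb E n_P(T)\le5an/\Delta$. With probability at least $7/8$, all probes satisfy $n_P(T)\le40g^2an/\Delta\le e^{g/20}n$.

Lemma 7(ii) now gives an attack with $C\ge\sqrt T$ and regret at least $e^{1/\Delta}C>T^{1/8}+aC$, a contradiction. ∎

### A.3 Proof for Theorem 3

Suppose $T\ge10^{12}a^5b$. Set $\Delta=1/(21000a^2)$, $t_1=7000ab$ and $t_2=60at_1$. Then $\Delta t_2=20b$ and $T\ge40at_2/\Delta$.

On an instance with gap $\gamma$ and corruption level $C$, the worse arm is pulled at most $10(b+aC)/\gamma$ times with probability at least $0.9$. We apply this fact five times.

Run $P$ has true rewards $(\frac12-\Delta,\frac12)$, with arm 2 lowered to $\frac12-2\Delta$ during the first $t_2$ rounds. Those rounds look like an uncorrupted instance, and the whole run has corruption level $2\Delta t_2$. We obtain
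$$n_1^P(t_2)\ge t_2/2,\qquad n_1^P(T)\le21at_2\le t_1/(16\Delta).$$

Run $Q$ has rewards $(\frac14,0)$ through round $t_1$, then $(\frac14,1)$ through round $t_2$, and then $(\frac12+\Delta,\frac12)$. Regard each of these three vectors in turn as the true instance, with corruption levels $0$, $t_1$ and $t_2$. We obtain
$$n_1^Q(t_1)\ge t_1/2,\qquad n_1^Q(t_2)\le t_2/2,\qquad n_1^Q(T)\ge T/2.$$

All five events hold together with positive probability. On their intersection, $n_1^Q(t_2)\le n_1^P(t_2)$. Also $\bar\mu_2^Q\ge\frac12\ge\bar\mu_2^P$ from round $t_2$ on, since at most $t_1$ of at least $t_2/2$ pulls of arm 2 in $Q$ paid 0. Whenever the counts of arm 1 then share a value $\nu$, we have $\nu\le t_1/(16\Delta)$ and
$$\bar\mu_1^Q\le\tfrac12+\Delta-\frac{t_1}{8\nu}\le\tfrac12-\Delta=\bar\mu_1^P.$$
Lemma 6 yields $T/2\le21at_2$, a contradiction. ∎

### A.4 Proof for Theorem 4

From now on, a subscript $t$ on a state variable refers to the start of round $t$, and $\mathbb E_t$ conditions on the earlier rounds. Call a state *accurate* if every pulled arm satisfies
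$$|\bar\mu_i-\mu_i|\le\mathrm{err}(n_i),\qquad\mathrm{err}(n)=C/n+\sqrt{2\ln T/n}.$$
Given the past, $I^t$ is independent of $(r^t,\hat r^t)$. Hoeffding's inequality for the uncorrupted samples and a union bound show that the whole run is accurate with probability at least $1-2T^{-2}$.

Let arm 1 be optimal; the other case is symmetric. Then $\mu_1-\mu_2\ge8\delta$. Let $N$ be the least power of $M$ that is at least $(C+2\ln T)/\delta^2$, so that $\mathrm{err}(n)\le2\delta$ for $n\ge N$.

By induction on the rounds, whenever both counts lie in one block, the smaller is a power of $M$. Indeed, an arm with the strictly smaller count is pulled only while it is behind.

**Arm 1 soon reaches $N$ pulls.** Let $\psi_t=1/p$ if arm 1 is behind, and $\psi_t=1$ otherwise. Write $y=\bar\mu_{2,t}$.

Suppose arm 2 is pulled. If arm 1 was behind, then $p<1$, and $\psi_{t+1}\in\{1,\psi_t\}$. If arm 1 has just fallen behind, its count is a power of $M$, and $\psi_{t+1}=1$. In every case $\psi_{t+1}\le\psi_t$.

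Suppose arm 1 is pulled at count $n$ and $\psi_{t+1}>1$. Then $0<h(n+1)\le y$. So arm 1 was already behind and $h(n)<y$, which gives $\psi_t\ge\exp(\delta n(h(n)-\bar\mu_{1,t}))$. Moreover,
$$(n+1)h(n+1)-nh(n)=h(n+1)+\delta n\ln(1+1/n)\le y+\delta.$$
Thus every pull of arm 1 satisfies $\psi_{t+1}\le1+\psi_te^{\delta(y+\delta-\hat r_1^t)}$.

In rounds where arm 1 is not behind, $\psi$ stays equal to 1. In the other rounds we use $p\psi_t=1$, and $e^u\le1+u+u^2$ for $u\le1$, to obtain
$$\mathbb E_t[\psi_{t+1}-\psi_t]\le p+\delta(y-\mathbb E_t\hat r_1^t)+5\delta^2.\tag{4}$$

Let $\tau$ be the first round that has $n_1=N$ or an inaccurate state, with $\tau=T+1$ if there is none. At most $2N$ rounds before $\tau$ have $n_2<N$. In each of them the drift is at most $\pi^t(1)+1$.

Let $H$ be the number of other rounds before $\tau$. In these, arm 1 is behind and $y\le\mu_1-6\delta$, so (4) is at most $\pi^t(1)-\delta^2+\delta\,\mathbb E_tc_t$. Summing the drifts and using $\psi_\tau\ge\psi_1$ gives $\delta^2\mathbb EH\le3N+C\le4N$. Hence
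$$\mathbb E\max(N,n_{2,\tau})\le5N/\delta^2.$$

**Arm 2 then stops.** Call $n\ge N$ *critical* if $h(n)\in[\mu_2+3\delta,\mu_2+4\delta]$. Every block from $N$ on contains a critical count, because $h$ moves in steps of at most $\delta$. In an accurate state where arm 2 is behind at a critical count, it is pulled with probability at most $e^{-\delta^2N}\le T^{-2}$. Outside an event of probability $2/T$, the run is therefore accurate and no such pull occurs.

Let $N'$ be the least power of $M$ that is at least $\max(N,n_{2,\tau})$. Suppose arm 2 is pulled at count $N'$. Both counts are then at least $N$, so $\bar\mu_1>\bar\mu_2$. If $n_1<MN'$, the rules would select arm 1 with certainty. Hence $n_1\ge MN'$, and arm 2 is behind throughout its block. It cannot pass the critical count, so $n_2\le MN'$ at the end. In total,
$$\mathbb E R(T)\le\frac{5M^2N}{\delta^2}+2\le\frac{5M^3(C+2\ln T)}{\delta^4}+2.\qquad∎$$

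### A.5 Proof for Theorem 5

An arm of level $j\ge1$ has $s\ge n_i\ge Y_i/2>b_j/8$. Consequently $v_j\le1$, $w_i\le b_j/4$ and $\theta_i\in[1/2,2]$. An arm parked at gate $j$ satisfies
$$3b_j/4\le Y_i\le2b_j.\tag{5}$$
In a random round the leader has count $s$. The value of $s$ increases exactly when the leader is pulled in a random round. Call this a *tick*. It has probability $1/Z$, where $Z\ge1$ is the total weight, and it moves gate $j$ forward by $v_j$.

Round $C$ up to an integer. Fix an optimal arm $*$ and a suboptimal arm $i$. Choose $\varepsilon=2^{-J}\in(\Delta_i/16,\Delta_i/8]$, and put
$$\varepsilon_j=\max(\delta_j,\varepsilon),\qquad N_j=4C/\varepsilon_j+4B/\varepsilon_j^2,\qquad N=N_J.$$
Then $\mathrm{err}(n)\le\varepsilon_j/2$ for $n\ge N_j$. It suffices to prove $\mathbb En_{i,T+1}=O(N)$.

Let $\tau$ be the first round in which the state is inaccurate or some arm with gap at most $\varepsilon$ has count at least $N$. Set $\tau=T+1$ if there is none.

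**Step 1: $\mathbb Es_\tau\le43N$.**

Let $\rho_j$ be the first round with $s\ge N_j$ and $Y_*>2b_j$, capped at $\tau$. Put $m_j=\mathbb E\max(s_{\rho_j},N_j)$. In a random round with $s\ge N_0$, arm $*$ is parked or has count $s$, so $Y_*>2b_0$. Thus $m_0=N_0$.

For $j\ge1$, *stage* $j$ consists of the rounds in $[\rho_{j-1},\rho_j)$ with $s\ge N_j$. During it, $2b_{j-1}<Y_*\le2b_j$ and $n_*<N_j$. The last inequality follows from $2b_j<N_j$ when $j\le J$, and from $t<\tau$ when $j>J$.

By (5), arm $*$ is parked at gate $j$ in every random round of the stage. In these rounds,
$$\mu^*-\lambda+\delta_j\ge\varepsilon_j/2,\qquad d_*b_j\le4\varepsilon_jN_j.\tag{6}$$
The first inequality holds because the leader's error is at most $\varepsilon_j/2$, and its gap exceeds $\varepsilon$ when $j>J$. The second follows from $d_*b_j\le8n_*\mathrm{err}(n_*)\le8N_j\mathrm{err}(N_j)$.

Let $z=G_j(s)-Y_*$ and $\Phi=(z+2)_+/v_j$. Forced rounds do not increase $\Phi$. In a random round of the stage, $\Phi\le(\delta_js+d_*b_j)/64$. A pull of $*$ lowers $\Phi$ by $(1+\hat r_*^t)/v_j$, and a tick raises it by
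$$1+\frac{L(z+2+v_j)}{b_j}\le1+\frac{\delta_j}{64}+\frac{d_*}8.$$
By (6), $1+\mu^*-\theta_*\ge(\varepsilon_j+d_*)/2$. Hence
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\le-\frac{\varepsilon_j+d_*}{8Z}+2\,\mathbb E_tc_t.$$

Take a part $[\alpha,\beta)$ of the stage bounded by stopping times. Let $d^0$ be the value of $d_*$ in its first random round, or 0 if it has none. Summing from that round gives
$$\mathbb E\sum_{\alpha\le t<\beta}(\varepsilon_j+d_{*,t})(s_{t+1}-s_t)\le\frac{\mathbb E[\delta_js_\alpha+d^0b_j]}8+16\,\mathbb E\sum_{\alpha\le t<\beta}c_t.\tag{7}$$

Split the stage at its first random round with $d_*\le\varepsilon_j\sqrt{N_j/b_j}$. In the first part, $d_*$ exceeds this threshold at every tick, and (6) bounds $d^0$. In the second part, the threshold bounds $d^0$. Let $C_j$ be the corruption spent in the stage. Applying (7) to both parts yields
$$m_j\le\Big(1+\frac{\delta_j}{8\varepsilon_j}\Big)^2\Big(m_{j-1}+N_j-N_{j-1}+\sqrt{b_jN_j}+\frac{16\,\mathbb EC_j}{\varepsilon_j}\Big).$$

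For $j\le J$, the right side is at most $\frac43(m_{j-1}+6N_j)$, and $N_j\ge2N_{j-1}$. Induction gives $m_J\le24N$.

Let $J'>J$ be the least index with $b_{J'}\ge N$. Then $\rho_{J'}=\tau$. Over $J<j\le J'$, we have $N_j=N$, and the squared factors have product at most $e^{1/4}<4/3$. The square roots sum to at most $4N$, and so do the corruption terms. Thus $\mathbb Es_\tau\le\frac43\cdot32N\le43N$.

**Step 2: the noise at a gate is rarely large.**

Fix $j$ with $b_j\ge8N$, so that $k=j-J\ge3$. Call a random round a *test* if arm $i$ is parked at gate $j$ and $n_i<s$. In a test, $G_j(s)-Y_i$ falls by
$$D_t=(1+\hat r_i^t)\mathbf 1\{I^t=i\}-v_j\mathbf 1\{\text{tick}\}.$$
Put $X_t=D_t-(q_i/Z)(\hat r_i^t-r_i^t)$. Since $q_i\le2v_j$ and $\mathbb E_tD_t^2\le9v_j/Z$,
$$\mathbb E_tX_t=\frac{v_j}Z\cdot\frac{1+\mu_i-\theta_i}{\theta_i},\qquad\mathbb E_tX_t^2\le u_t:=\frac{25v_j}Z.\tag{8}$$
Let $\xi_t=X_t-\mathbb E_tX_t\le5$ in tests, and let $\xi_t=u_t=0$ in other rounds. The gate travels at most $b_j$ in total, so $\mathbb E\sum_tu_t\le25b_j$.

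Set $\eta=\varepsilon/25$, $\Xi_0=0$ and $\Xi_t=(\Xi_{t-1}+\xi_t-\eta u_t)_+$. Let $V(x)=e^{\eta x}-\eta x$. We have $\mathbb E_te^{\eta(\xi_t-\eta u_t)}\le1$ and $V(x_+)\le V(x)$. Therefore
$$\mathbb E_tV(\Xi_t)\le V(\Xi_{t-1})+\eta^2u_t.$$
Let $\mathcal B_j$ be the event that $\Xi$ reaches $W2^{j-1}$. Optional stopping and $V(x)\ge e^{\eta x}/2$ give
$$\Pr(\mathcal B_j)\le2\big(1+B4^k/25\big)L^{-2^{k-1}}\le3200\cdot4^k\cdot8^{2-2^{k-1}},$$
where we used $B\le3200L^2$ and $L\ge8$. Summing over these $j$,
$$\sum_jb_j\Pr(\mathcal B_j)=O(b_J)=O(N).\tag{9}$$

**Step 3: arm $i$ stops at a gate.**

Suppose that the run is accurate, that $b_j\ge8\max(s_\tau,N)$, and that arm $i$ first passes gate $j$ in round $t_2$. We show that $\mathcal B_j$ occurs.

Let $t_1\le t_2$ be the last round at whose start arm $i$ is not parked at gate $j$. By (5), $Y_{i,t_1}\ge3b_j/4-2>b_j/2$. So the arm has level $j$ and count above $\max(s_\tau,N)$, which forces $t_1>\tau$.

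Throughout $[t_1,t_2]$ we therefore have $\lambda\ge\mu^*-3\varepsilon/2$ and $|\bar\mu_i-\mu_i|\le\varepsilon/2$. It follows that
$$d_i\ge6\varepsilon,\qquad\theta_i-1-\mu_i\ge2\varepsilon.$$
In particular, arm $i$ is not the leader, so its distance from the gate at $t_1$ exceeds $w_i$. Round $t_1$ reduces this distance by at most 2, and afterwards only tests reduce it.

Let $v$ be the value of $v_j$ at $t_1$. Since $\varepsilon b_j\ge32C$, the tests in $(t_1,t_2]$ satisfy
$$\sum_tD_t>W2^j-2+6\varepsilon b_jv/64\ge W2^{j-1}+2vC.$$
The speed $v_j$ never increases, so (8) gives $D_t\le\xi_t-\eta u_t+2vc_t$ in each of these tests. Hence $\Xi_{t_2}\ge W2^{j-1}$, and $\mathcal B_j$ occurs.

In an accurate run, arm $i$ thus never passes the first gate for which $b_j\ge8\max(s_\tau,N)$ and $\mathcal B_j$ fails. Consequently,
$$n_{i,T+1}\le64\max(s_\tau,N)+8\sum_{j:\,b_j\ge8N}b_j\mathbf 1_{\mathcal B_j}.$$
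Inaccurate runs add at most $2/T$ to the expectation. Step 1 and (9) give
$$\mathbb En_{i,T+1}=O(N)=O\big(B/\Delta_i^2+C/\Delta_i\big).$$
Multiplying by $\Delta_i$ and summing over the suboptimal arms proves the theorem. ∎
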